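# CALDERÓN–ZYGMUND ESTIMATES FOR STABLE STATES OF A CONTROLLED SEMILINEAR ELLIPTIC EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider bounded stable solutions of $-\Delta y=f(y)+u$ in dimension $N\ge3$, where $f$ is any nondecreasing $C^1$ function. We prove the interior $W^{2,q}$ estimate of the linear theory, with a constant independent of $f$, for $|1/q-1/2|<1/\sqrt{2N}$. It is false for $|1/q-1/2|\ge\sqrt{N-1}/N$. For $N\ge26$, the second number is the exact threshold for a gradient estimate with the same scaling. The results apply to minimal positive solutions with no smallness condition on the control.

**Key words and phrases:** Stable solution, Calderón–Zygmund estimate, Banchoff–Pohl inequality, minimal positive solution, distributed control.

## 1 INTRODUCTION

We ask how much regularity a distributed control $u$ passes on to the state $y$ of the equation

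$$-\Delta y=f(y)+u\quad\text{in }\Omega\subset\mathbb R^N,\qquad N\ge3. \tag{1.1}$$

The following hypotheses are used throughout.

$(\mathbf H_f)$ $f\in C^1(\mathbb R)$ and $f'\ge0$.

$(\mathbf H_S)$ $y\in H^1(\Omega)\cap L^\infty(\Omega)$ and $u\in L^1(\Omega)$ satisfy (1.1) in distributions, and

$$\int_\Omega f'(y)\xi^2\le\int_\Omega|\nabla\xi|^2\qquad\text{for all }\xi\in H_0^1(\Omega). \tag{1.2}$$

We then call $(y,u)$ a *stable pair*. No growth, sign or convexity condition is placed on $f$. The boundedness of $y$ is used only qualitatively, and §6 removes it for minimal solutions.

Wang [17] treats $f(y)=y^{(N+2)/(N-2)}$, with the minimal positive solution as the state. His estimates involve the factor $(1-1/\lambda_1)^{-1}$, where $\lambda_1$ is the first eigenvalue of $-\Delta\varphi=\lambda f'(y)\varphi$. He keeps the controls small so that $\lambda_1>1$. At the limit of solvability one knows only $\lambda_1\ge1$, which is (1.2). This leads to the following problem.

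$(\mathbf P)$ For which $q\in(1,\infty)$ is there $C=C(N,q)$ such that every stable pair in $B_1$, for every $f$, satisfies

$$\|y\|_{W^{2,q}(B_{1/2})}\le C\big(\|y\|_{L^1(B_1)}+\|u\|_{L^q(B_1)}\big)\,? \tag{1.3}$$

Write $1/q^*=1/q-1/N$ and $1/q_*=1/q+1/N$. We prove the following.

* Estimate (1.3) holds if $|1/q-1/2|<1/\sqrt{2N}$ (Theorem 3.2). It fails if $|1/q-1/2|\ge\sqrt{N-1}/N$ (Theorem 5.2). These two numbers differ by a factor less than $\sqrt2$.
* In $\mathbb R^N$, when $f(y)$ has compact support, $\|\Delta y\|_2\le\frac N2\|u\|_2$. The constant is the best possible (Theorem 3.1).
* Let $N\ge26$ and $N/(N-1)<q<N$. The estimate
$$\|\nabla y\|_{L^{q^*}(B_{1/2})}\le C\big(\|y\|_{L^1(B_1)}+\|u\|_{W^{1,q_*}(B_1)}\big) \tag{1.4}$$
holds for all stable pairs with $u\in L^2$ **if and only if** $|1/q-1/2|<\sqrt{N-1}/N$. For $q\ge2$ the norm of $u$ can be replaced by $\|u\|_{L^q}$. For $q\le2$ the left side can be replaced by the $W^{2,q}$ norm of $y$ (Theorems 5.1 and 5.2).

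We also find the exact range of power weights $|x|^{-b}$, $|b|<N$, in the $L^2$ estimate when $N\ge10$. For $N\le9$ we obtain a Hölder estimate when $u\in L^q$ with $q>N/2$.

Problem (P) is not completely solved here: (1.3) remains undecided for $1/\sqrt{2N}\le|1/q-1/2|<\sqrt{N-1}/N$.

For nonincreasing $f$, estimates independent of $f$ go back to Brezis and Strauss [3]. For powers and exponentials, Crandall and Rabinowitz [8] obtained bounds by testing (1.2) with functions of $y$. The following results for general $f$ all concern $u=0$.

* Cabré and Capella [6] found the exponent $2N/(N-2\sqrt{N-1})$ for the Hessian of radial solutions.
* Cabré, Figalli, Ros-Oton and Serra [7] proved $W^{1,2+\gamma}$ estimates, and Hölder estimates for $N\le9$, when $f\ge0$.
* Huang, Zhou and Zou [12] removed the sign condition and announced the optimal $L^p$ bound for $y$. Their Theorem 1.3(iii) shows that without monotonicity (1.3) fails for every $q>1$.
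* Figalli and Franceschini [10] proved, for nonnegative nondecreasing convex $f$, a $C^{1,1}$ estimate in the plane. They also studied the integrability of $f'(y)$, with exponents depending on $f$.

For $u=0$ and $N\ge26$, Theorem 5.1 extends the optimal gradient integrability of [6] to nonradial solutions with nondecreasing $f$.

Our main idea is to combine the dual form of (1.2) with the isoperimetric inequality of Banchoff and Pohl [1]. On gradients, this improves the constant $1$ in (1.2) to $(N-2)/N$. That gap takes the place of Wang's condition $\lambda_1>1$.

## 2 THE STABILITY INEQUALITY ON GRADIENTS

For a stable pair put $F=f(y)$ and $V=f'(y)$. Then $0\le V\in L^\infty$, $F\in H^1\cap L^\infty$, and

$$\nabla F=V\nabla y.$$

If $u\in L^q$, the linear theory gives $y\in W^{2,q}_{\rm loc}$. Up to §5, constants depend only on $N$ and on the exponents involved.

Let $\Gamma$ be the fundamental solution of $-\Delta$. For a scalar or vector function $g$ put

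$$\|g\|_*^2=\iint\Gamma(x-x')\,g(x)\cdot g(x')\,dx\,dx'=\int|\hat g(\xi)|^2|\xi|^{-2}d\xi .$$

This norm is dual to the norm $\|\nabla\cdot\|_2$ of the homogeneous Sobolev space $D^{1,2}(\mathbb R^N)$. We use three elementary facts:

* $\|g\|_*\le\|h\|_*$ if $|g|\le h$;
* $\|g\|_*\le C\|g\|_{2N/(N+2)}$;
* $\|g\|_1\le C\|g\|_*$ if $g\ge0$ is supported in $B_1$.

Let $\Pi$ be the orthogonal projection onto gradient fields.

**Lemma 2.1** *Let $j\in L^2(\mathbb R^N;\mathbb R^N)$ and $\Phi\in H^1(\mathbb R^N)$ have compact support. Then*

$$\|\Phi\|_2^2\le\frac{N-2}{N}\big\||\nabla\Phi|\big\|_*^2,\qquad \|\Pi j\|_*^2\le\frac{N-2}{N-1}\big\||j|\big\|_*^2 . \tag{2.1}$$

The first inequality is a functional form of the Banchoff–Pohl inequality. The reflection kernel in the proof appears in Hélein's calibration argument [11].

**Proof:** Since $x_k\partial_i\Gamma=(2-N)\Gamma x_ix_k/|x|^2$, convolution with $\Gamma x_ix_k/|x|^2$ has the multiplier

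$$\frac1{N-2}\,\partial_{\xi_k}\frac{\xi_i}{|\xi|^2}=\frac{1}{(N-2)|\xi|^2}\Big(\delta_{ik}-\frac{2\xi_i\xi_k}{|\xi|^2}\Big).$$

The matrix $\mathcal R(x)=I-2x\otimes x/|x|^2$ is orthogonal. Plancherel's theorem gives, for smooth $j$ and then by density,

$$\frac N{N-2}\|\Pi j\|_*^2+\frac{N-4}{N-2}\|j-\Pi j\|_*^2=\iint\Gamma(x-x')\,j(x)\cdot\mathcal R(x-x')j(x')\le\big\||j|\big\|_*^2 .$$

The choice $j=\nabla\Phi$ gives the first inequality. For the second, average this inequality with $\|\Pi j\|_*^2+\|j-\Pi j\|_*^2\le\||j|\|_*^2$. ∎

Given $\Lambda\ge1$, we call a stable pair in $B_1$ *normalized* if

$$\int_{B_1}V\xi^2\le\Lambda\int_{\mathbb R^N}|\nabla\xi|^2\qquad\text{for all }\xi\in D^{1,2}(\mathbb R^N).$$

By duality and the Cauchy–Schwarz inequality, such a pair satisfies

$$\|Vh\|_*^2\le\Lambda\int_{B_1}Vh^2\qquad\text{for all }h\in L^2(B_1). \tag{2.2}$$

**Lemma 2.2** *For each $\Lambda>1$ there is $\rho=\rho(N,\Lambda)\le1/2$ with the following property. If $(y,u)$ is stable in $B_{r/\rho}(x_0)$, then $\big(y(x_0+r\,\cdot),\,r^2u(x_0+r\,\cdot)\big)$ is a normalized pair for the nonlinearity $r^2f$.*

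**Proof:** Rescale so that $x_0=0$ and $r=1$. Let $\chi$ be the logarithmic cutoff that equals $1$ on $B_1$ and vanishes outside $B_{1/\rho}$. Then $\|\nabla\chi\|_N\to0$ as $\rho\to0$. By Sobolev's inequality,

$$\|\nabla(\chi\xi)\|_2\le(1+C\|\nabla\chi\|_N)\|\nabla\xi\|_2 .$$

Now test (1.2) with $\chi\xi$. ∎

## 3 THE CALDERÓN–ZYGMUND ESTIMATE

For $1<q<\infty$ put

$$\kappa_q=\frac{N-2}{N}\cdot\frac{q^2}{4(q-1)} .$$

Since $4(q-1)/q^2=1-(1-2/q)^2$, we have $\kappa_q<1$ exactly when $|1/q-1/2|<1/\sqrt{2N}$.

**Lemma 3.1** *Let $(y,u)$ be normalized and let $0\le\zeta\in C_c^\infty(B_1)$. Put $\Phi=|F|^{q/2}\operatorname{sgn}F$ and*

$$J=\int|F|^{q-1}\operatorname{sgn}F\,\big(\zeta^2(F+u)-2\zeta\nabla\zeta\cdot\nabla y\big).$$

*Then $J\ge0$ and*

$$\|\zeta\Phi\|_2\le(\Lambda\kappa_qJ)^{1/2}+C\|\Phi\nabla\zeta\|_{2N/(N+2)}. \tag{3.1}$$

*On any open set where $\zeta=1$, the total variation of $\Phi$ is at most $C(\Lambda J)^{1/2}$.*

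**Proof:** Let

$$A_\varepsilon(s)=\int_0^s(\varepsilon^2+t^2)^{(q-2)/4}dt,\qquad H_\varepsilon(s)=\int_0^sA_\varepsilon'(t)^2dt .$$

Apply (2.2) with $h=\zeta A_\varepsilon'(F)|\nabla y|$. Then test (1.1) with $\zeta^2H_\varepsilon(F)\in H_0^1\cap L^\infty$. Because $\nabla F=V\nabla y$, this gives

$$\big\|\zeta|\nabla A_\varepsilon(F)|\big\|_*^2\le\Lambda\int\zeta^2\nabla H_\varepsilon(F)\cdot\nabla y=\Lambda\int H_\varepsilon(F)\big(\zeta^2(F+u)-2\zeta\nabla\zeta\cdot\nabla y\big). \tag{3.2}$$

As $\varepsilon\to0$, the right side tends to $\Lambda J/(q-1)$, and $A_\varepsilon(F)\to\frac2q\Phi$ uniformly. Lemma 2.1, applied to $\zeta A_\varepsilon(F)$, gives

$$\sqrt{\tfrac N{N-2}}\,\|\zeta A_\varepsilon(F)\|_2\le\big\|\zeta|\nabla A_\varepsilon(F)|\big\|_*+C\|A_\varepsilon(F)\nabla\zeta\|_{2N/(N+2)} .$$

In the limit we obtain (3.1). Inequality (3.2) also bounds $\int\zeta|\nabla A_\varepsilon(F)|$, so the last assertion follows by lower semicontinuity. ∎

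**Theorem 3.1** *Let $(y,u)$ be a stable pair in every ball of $\mathbb R^N$. Suppose that $f(y)$ has compact support and $u\in L^q(\mathbb R^N)$. Then $\|f(y)\|_q\le\kappa_q\|\Delta y\|_q$. Hence, if $\kappa_q<1$,*

$$\|\Delta y\|_q\le(1-\kappa_q)^{-1}\|u\|_q .$$

*For $q=2$ the last constant equals $N/2$ and cannot be improved.*

**Proof:** After scaling, $F$ is supported in $B_{1/2}$, and the pair is normalized with $\Lambda=1$. Take $\zeta=1$ on $B_{1/2}$ in (3.1). We get $\int|F|^q\le\kappa_q\int|F|^{q-1}|\Delta y|$, and both inequalities follow.

To see that $N/2$ is optimal, let $y=\Gamma*1_{B_1}$. Let $F$ be smooth, radial and nonincreasing, equal to $(N-2)/N$ on $B_{1-\delta}$ and to $0$ outside $B_1$. Then $F=f(y)$ for some $f$ satisfying $(H_f)$, and $V=N|F'(r)|/r$.

Expansion in spherical harmonics gives the trace inequality $\frac{N-2}r\int_{\partial B_r}\xi^2\le\int|\nabla\xi|^2$ on $D^{1,2}$. Integrating it against $\frac N{N-2}|F'(r)|\,dr$, a measure of mass one, gives (1.2). Finally, $u=1_{B_1}-F\to\frac2N1_{B_1}$ in $L^2$ as $\delta\to0$. ∎

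**Theorem 3.2** *Let $N\ge3$ and $|1/q-1/2|<1/\sqrt{2N}$. Then every stable pair in $B_1$ with $u\in L^q(B_1)$ satisfies (1.3), with $C=C(N,q)$.*

**Proof:** Fix $\Lambda>1$ with $\Lambda\kappa_q<1$.

*Step 1.* We claim that for each $\delta>0$, all normalized pairs with $y\in W^{2,q}(B_1)$ satisfy

$$\|F\|_{L^q(B_{1/2})}\le\delta\|y\|_{W^{2,q}(B_1)}+C_\delta\big(\|y\|_{L^1(B_1)}+\|u\|_{L^q(B_1)}\big). \tag{3.3}$$

The class of normalized pairs is invariant under multiplication by $c>0$, with $f$ replaced by $cf(\cdot/c)$. So if (3.3) fails, there are normalized pairs $(y_n,u_n)$, with nonlinearities $f_n$, such that

$$\|y_n\|_{W^{2,q}(B_1)}=1,\qquad\|F_n\|_{L^q(B_{1/2})}\ge\delta+n\big(\|y_n\|_1+\|u_n\|_q\big).$$

Since $\|F_n\|_q\le C+\|u_n\|_q$, we have $u_n\to0$ in $L^q$ and $y_n\to0$ in $L^1$. Hence $y_n\to0$ in $W^{1,q}$, and $F_n\rightharpoonup0$ in $L^q$.

By Lemma 3.1, the functions $\Phi_n$ are bounded in $BV(B_{3/4})$. A subsequence of $F_n$ therefore converges almost everywhere in $B_{3/4}$, necessarily to $0$. As $\Phi_n$ is bounded in $L^2$, it tends to $0$ in $L^{2N/(N+2)}(B_{3/4})$.

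Take $\zeta\in C_c^\infty(B_{3/4})$ equal to $1$ on $B_{1/2}$, and put $X_n=\int\zeta^2|F_n|^q$. Then $J=X_n+o(1)$, and (3.1) gives $X_n\le\Lambda\kappa_qX_n+o(1)$. This contradicts $X_n\ge\delta^q$, so (3.3) holds.

By the linear $W^{2,q}$ estimate and interpolation, (3.3) gives, for every $\delta>0$,

$$\|D^2y\|_{L^q(B_{1/4})}\le\delta\|D^2y\|_{L^q(B_1)}+C_\delta\big(\|y\|_{L^1(B_1)}+\|u\|_{L^q(B_1)}\big). \tag{3.4}$$

*Step 2.* We absorb the first term on the right, following Simon [14]. Let $(y,u)$ be as in the theorem. Put $E=\|y\|_1+\|u\|_q$, $s=N+2-N/q$, $r_x=\rho(\frac34-|x|)$, and

$$M=\sup_{x\in B_{3/4}}r_x^s\,\|D^2y\|_{L^q(B_{r_x/4}(x))}<\infty .$$

Lemma 2.2 and (3.4) give

$$r_x^s\|D^2y\|_{L^q(B_{r_x/4}(x))}\le\delta\,r_x^s\|D^2y\|_{L^q(B_{r_x}(x))}+C_\delta E .$$

The ball $B_{r_x}(x)$ is covered by $C(N)$ balls $B_{r_x/8}(x_i)$ centered in it, and $r_{x_i}\ge r_x/2$. Hence $M\le C\delta M+C_\delta E$. For small $\delta$ this gives $M\le CE$, and (1.3) follows. ∎

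## 4 WEIGHTED ESTIMATES

In this section $u\in L^2(B_1)$, so $y\in H^2_{\rm loc}$. We fix $\Lambda>1$ with $\Lambda(N-2)<N-1$, and put $\mathcal A^2=|D^2y|^2-|\nabla|\nabla y||^2$.

**Lemma 4.1** *Let $(y,u)$ be normalized and let $0\le\eta\in C_c^\infty(B_1)$. Then*

$$\int\eta^2\mathcal A^2\le\int|\nabla\eta|^2|\nabla y|^2-\int u\operatorname{div}(\eta^2\nabla y), \tag{4.1}$$

$$\int\eta^2|D^2y|^2\le C\int\big(|\nabla\eta|^2|\nabla y|^2+\eta^2u^2\big). \tag{4.2}$$

For $u=0$, (4.1) is the inequality of Sternberg and Zumbrun [16].

**Proof:** Put $\omega=\eta\nabla y$. Then

$$\int V|\omega|^2=\int\eta^2\nabla F\cdot\nabla y=\int(\Delta y+u)\operatorname{div}(\eta^2\nabla y).$$

Also $\int\Delta y\operatorname{div}Z=\int D^2y:DZ$ for compactly supported $Z\in H^1$. Therefore

$$\int\big(|D\omega|^2-V|\omega|^2\big)=\int|\nabla\eta|^2|\nabla y|^2-\int u\operatorname{div}(\eta^2\nabla y). \tag{4.3}$$

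Testing (1.2) with $|\omega|$ now gives (4.1).

Let $j=V\omega$ and $S=\int V|\omega|^2$. By (2.2), $\||j|\|_*^2\le\Lambda S$. The curl of $\omega$ is $\nabla\eta\wedge\nabla y$, so Lemma 2.1 gives

$$S\le\|\Pi j\|_*\|D\omega\|_2+\|j\|_*\|D(\omega-\Pi\omega)\|_2\le(\Lambda S)^{1/2}\Big(\sqrt{\tfrac{N-2}{N-1}}\,\|D\omega\|_2+\big\||\nabla\eta||\nabla y|\big\|_2\Big).$$

Thus $S\le(1-c)\|D\omega\|_2^2+C\int|\nabla\eta|^2|\nabla y|^2$ with $c>0$. Inserting this in (4.3) and using Young's inequality proves (4.2). ∎

To pass to $L^q$ we need weights that concentrate at many points at once. For a unit vector $e$, write

$$v_e=v\cdot e,\qquad v^T=v-v_ee,\qquad\operatorname{div}_TZ=\operatorname{div}Z-e\cdot DZ\,e .$$

We call a smooth function $\varrho>0$ on $\mathbb R^N$ a *gauge* if $v=\nabla\log\varrho$ satisfies

$$\operatorname{div}_Tv\ge(N-1)v_e^2+(N-3)|v^T|^2\qquad\text{for all unit vectors }e. \tag{4.4}$$

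This class is invariant under translations, dilations and multiplication by positive constants.

**Lemma 4.2** *The function $(1+|x|^2)^{1/2}$ is a gauge. If $\varrho_1,\dots,\varrho_n$ are gauges and $0<t\le N-3$, then $\big(\sum\varrho_i^{-t}\big)^{-1/t}$ is a gauge.*

**Proof:** In the first case, $\operatorname{div}_Tv=(N-1)\varrho^{-2}-2|v^T|^2$ and $\varrho^{-2}\ge|v|^2$.

In the second case put $\pi_i=\varrho_i^{-t}/\sum_l\varrho_l^{-t}$. Then $v=\sum\pi_iv_i$, and

$$\operatorname{div}_Tv=\sum\pi_i\big(\operatorname{div}_Tv_i-t|v_i^T|^2\big)+t|v^T|^2\ge\sum\pi_i\big((N-1)v_{i,e}^2+(N-3-t)|v_i^T|^2\big)+t|v^T|^2 .$$

Jensen's inequality gives (4.4). ∎

**Theorem 4.1** *Let $N\ge26$ and $|b|<2\sqrt{N-1}$. For every gauge $\varrho$ and every stable pair in $B_1$ with $u\in L^2$,*

$$\int_{B_{1/2}}\varrho^{-b}|D^2y|^2\le C(N,b)\int_{B_1}\varrho^{-b}\big(u^2+|\nabla y|^2\big). \tag{4.5}$$

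The proof combines (4.1) with a Hardy inequality on the level sets of $y$. Cabré [5] used this combination with weights centered at a single point.

**Proof:** By Lemma 2.2 and a covering argument, we may assume that the pair is normalized. Let $0\le\zeta\in C_c^\infty(B_1)$ equal $1$ on $B_{1/2}$. Put $\eta=\zeta\varrho^{-b/2}$ and $M=\int\eta^2|v|^2|\nabla y|^2$. Let $E$ be the integral on the right of (4.5).

Since $\nabla\eta=\varrho^{-b/2}(\nabla\zeta-\frac b2\zeta v)$, Lemma 4.1 gives

$$\int\eta^2|D^2y|^2\le C(M+E),\qquad\int\eta^2\mathcal A^2\le\frac{b^2}4M+C\sqrt{E(M+E)}. \tag{4.6}$$

Where $\nabla y\ne0$, put $e=\nabla y/|\nabla y|$. For a smooth compactly supported field $Z$, integration by parts gives

$$\int|\nabla y|^2\operatorname{div}_TZ=\int\big(\Delta y\,\nabla y-D^2y\,\nabla y\big)\cdot Z . \tag{4.7}$$

In an orthonormal frame with $e_N=e$, put $\tau=\sum_{i<N}y_{ii}$. Then

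$$\Delta y\,e-D^2y\,e=\tau e-\sum_{i<N}y_{iN}e_i,\qquad\mathcal A^2\ge\frac{\tau^2}{N-1}+\sum_{i<N}y_{iN}^2 .$$

Take $Z=2\eta^2v$. By Young's inequality, the right side of (4.7) is at most

$$\int\eta^2\mathcal A^2+\int\eta^2|\nabla y|^2\big((N-1)v_e^2+|v^T|^2\big).$$

By (4.4), the left side is at least

$$2\int\eta^2|\nabla y|^2\big((N-1)v_e^2+(N-3-b)|v^T|^2\big)-C\sqrt{EM}.$$

Together with (4.6), these bounds give

$$\int\eta^2|\nabla y|^2\big((N-1)v_e^2+(2N-7-2b)|v^T|^2\big)\le\frac{b^2}4M+C\sqrt{E(M+E)} .$$

For $N\ge26$ we have $N-6\ge4\sqrt{N-1}$, and hence $2N-7-2b\ge N-1$. The left side is then at least $(N-1)M$. Since $b^2/4<N-1$, we obtain $M\le CE$. Now (4.6) gives (4.5). ∎

For a single center, the test function $x\cdot\nabla y$ of [7] reaches lower dimensions.

**Theorem 4.2** *For each $N\ge3$ there is $\varepsilon_N\in(0,\frac12]$ with the following property. If $|b|<2\sqrt{N-1}$ and $b<N-4+\varepsilon_N$, then every stable pair in $B_1$ with $u\in L^2$ satisfies*

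$$\int_{B_{1/2}}|x|^{-b}\Big(|D^2y|^2+\frac{|\nabla y|^2}{|x|^2}\Big)\le C(N,b)\int_{B_1}\big(|x|^{-b}u^2+|x|^N|\nabla y|^2\big). \tag{4.8}$$

*For $N\ge10$, the second condition on $b$ follows from the first.*

**Proof:** Away from the origin the estimate follows from (4.2) and a covering argument. We may therefore rescale and assume that the pair is normalized and that the right side is finite.

Put $a=b+2$ and $r=|x|$. Since $F$ is bounded and $-N<b<N-2$, the Stein–Weiss inequality [15],

$$\big\|r^{-a/2}(r^{1-N}*g)\big\|_2\le C\|r^{-b/2}g\|_2,$$

shows that $r^{-a}|\nabla y|^2$ is integrable near $0$.

Let $0\le\zeta\le1$ be radial, equal to $1$ for $2\epsilon\le r\le1/2$, and supported in $\epsilon\le r\le3/4$. Choose it so that $r|\nabla\zeta|+r^2|D^2\zeta|\le C$. Let $T$ be the union of the two transition annuli. Put $\eta=r^{-a/2}\zeta$ and

$$M=\int\eta^2|\nabla y|^2,\qquad R=\int\eta^2y_r^2,\qquad E=\int_{B_1}r^{-b}u^2+\int_Tr^{-a}|\nabla y|^2 .$$

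By (4.2), $\int r^2\eta^2|D^2y|^2\le C(M+E)$. It therefore suffices to prove $M\le CE$ and then let $\epsilon\to0$.

Let $\mathcal E(\phi,\psi)=\int(\nabla\phi\cdot\nabla\psi-V\phi\psi)$ and $z=x\cdot\nabla y$. Differentiating (1.1) gives, for compactly supported $\psi\in H^1$,

$$\mathcal E(z,\psi)=2\int\nabla y\cdot\nabla\psi-\int u\operatorname{div}(x\psi). \tag{4.9}$$

Put $S=\mathcal E(\eta z,\eta z)\ge0$. Taking $\psi=\eta^2z$ and integrating by parts, we find

$$S=\int\Big(z^2|\nabla\eta|^2+2z\nabla y\cdot\nabla\eta^2+\big((2-N)\eta^2-x\cdot\nabla\eta^2\big)|\nabla y|^2\Big)-\int u\operatorname{div}(x\eta^2z).$$

Hence

$$S+(N-2-a)M+\frac{a(8-a)}4R\le C\sqrt{E(M+E)} . \tag{4.10}$$

Suppose first that $b<N-4$. Since $0\le R\le M$, the left side is at least $\min\{N-4-b,\ N-1-b^2/4\}\,M$. Thus $M\le CE$.

In the remaining case $N\le9$ and $1\le a\le15/2$, so $a(8-a)/4\ge1/2$. We use (4.9) a second time; related uses of this identity occur in [12, 13]. Let $\tilde y$ be $y$ minus its mean on $\partial B_r$. Poincaré's inequality on spheres gives

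$$\int_{\partial B_r}\big(r^{-2}\tilde y^2+|\nabla\tilde y|^2\big)\le C\int_{\partial B_r}|\nabla y|^2 .$$

Take $\psi=\eta^2\tilde y$ in (4.9). We have

$$\mathcal E(z,\psi)=\mathcal E(\eta z,\eta\tilde y)-\int z\big(2\nabla\eta\cdot\nabla(\eta\tilde y)+\eta\tilde y\Delta\eta\big),\qquad\int\nabla y\cdot\nabla\psi=M-R+\int y_r\psi_r .$$

The form $\mathcal E$ is nonnegative and $V\ge0$, so $|\mathcal E(\eta z,\eta\tilde y)|\le S^{1/2}\|\nabla(\eta\tilde y)\|_2$. The two remaining integrals on the right, and the term of (4.9) containing $u$, are bounded by $C\sqrt{(R+E)(M+E)}$. Therefore

$$M\le C_0(S+R+E),\qquad C_0=C_0(N).$$

With (4.10), this gives $M\le CE$ provided $2C_0\varepsilon_N<1$. ∎

**Corollary 4.1** *Let $3\le N\le9$ and $q>N/2$. There are $\alpha>0$ and $C$, depending only on $N$ and $q$, such that every stable pair in $B_1$ satisfies*

$$\|y\|_{C^\alpha(\overline{B}_{1/2})}\le C\big(\|y\|_{L^1(B_1)}+\|u\|_{L^q(B_1)}\big).$$

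**Proof:** For $N\le7$, the exponent $N/2$ lies in the open range of Theorem 3.2, and Sobolev's embedding applies.

For $N=8,9$, take $b=N-4+2\alpha$. Choose $\alpha$ so small that Theorem 4.2 applies and $b<N(1-2/q)$. Use (4.8) around each interior point $x_0$, together with Hölder's inequality and Theorem 3.2 for the exponent $2$. This gives

$$\int_{B_r(x_0)}|\nabla y|^2\le Cr^{N-2+2\alpha}\big(\|y\|_1+\|u\|_q\big)^2$$

for $|x_0|\le5/8$ and $r\le1/16$. Morrey's lemma finishes the proof. ∎

The corollary fails for $q=N/2$ already when $f=0$. It fails for $N\ge10$ with $u=0$ and exponential $f$, by the classical example $-2\log|x|$, which is a limit of bounded stable solutions (see [4]).

## 5 THE EXACT EXPONENTS

We quote the discrete $J$-method for the identity $(L^{s_1},L^\infty)_{1-s_1/s,\,s}=L^s$; see [2, §§3.2, 3.3, 5.2].

**Theorem A:** Let $1\le s_1<s<\infty$. Suppose that $\|h_j\|_\sigma\le\gamma_j2^{-jN(1/\sigma-1/s)}$ for $j\in\mathbb Z$ and $\sigma\in\{s_1,\infty\}$. Then $\|\sum h_j\|_s\le C\|\gamma\|_{\ell^s}$.

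Let $\mathcal D_j$ be the family of dyadic cubes $Q$ of side $r_Q=2^{-j}$, and let $x_Q$ be the center of $Q$. Grouping the cubes by $j$ in Theorem A gives

$$\Big\|\sum_Qd_Q\,r_Q^{-N/s}1_{3Q}\Big\|_s\le C\|d\|_{\ell^P}\qquad(1\le P<s<\infty). \tag{5.1}$$

For $h\ge0$ we also have the elementary bound

$$I_1h:=|x|^{1-N}*h\le C\sum_Qr_Q^{1-N}\Big(\int_Qh\Big)1_{3Q}. \tag{5.2}$$

**Theorem 5.1** *Let $N\ge26$ and $|1/q-1/2|<\sqrt{N-1}/N$. Every stable pair in $B_1$ with $u\in L^2$ satisfies, with $C=C(N,q)$,*

$$\|\nabla y\|_{L^{q^*}(B_{1/2})}\le C\big(\|y\|_{L^1(B_1)}+\|u\|_{L^q(B_1)}\big)\qquad\text{if }q\ge2, \tag{5.3}$$

$$\|y\|_{W^{2,q}(B_{1/2})}\le C\big(\|y\|_{L^1(B_1)}+\|u\|_{W^{1,q_*}(B_1)}\big)\qquad\text{if }q\le2. \tag{5.4}$$

*In particular, (1.4) holds in the whole range.*

**Proof:** The case $q=2$ follows from Theorem 3.2. Otherwise put $\beta=N|1-2/q|\in(0,2\sqrt{N-1})$. Since $3\beta<2(N-3)$, we can choose $b\in(\beta,2\sqrt{N-1})$ such that

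$$\theta:=\frac b{N-3}<\frac{\beta+2}N<1. \tag{5.5}$$

*Step 1: the weights.* Given numbers $c_Q\ge0$ with $\sum c_Q=1$, define

$$\varphi_Q=r_Q^{-\beta/\theta}\Big(1+\frac{|x-x_Q|^2}{r_Q^2}\Big)^{-\frac{N-3}2},\qquad W_j=\Big(\sum_{Q\in\mathcal D_j}c_Q\varphi_Q\Big)^\theta,\qquad W=\sum_jW_j .$$

Suppose first that only finitely many $c_Q$ are nonzero. Lemma 4.2, used with $t=N-3$ and then with $t=b$, shows that $W=\varrho^{-b}$ for a gauge $\varrho$. So (4.5) holds with the weight $W$ and with the weight $1/W$. By monotone and dominated convergence, this remains true for general $c_Q$.

Let $\gamma_j=(\sum_{Q\in\mathcal D_j}c_Q)^\theta$. For $N/b<\sigma\le\infty$ we have $\theta\sigma>1$ and $\varphi_Q\in L^{\theta\sigma}$. Minkowski's inequality then gives $\|W_j\|_\sigma\le C\gamma_j2^{-j(N/\sigma-\beta)}$. Also $\|\gamma\|_{\ell^{N/\beta}}\le1$, because $\theta N/\beta>1$. Theorem A and the definition of $W_j$ now give

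$$\|W\|_{N/\beta}\le C,\qquad W_j\ge C^{-1}c_Q^\theta r_Q^{-\beta}\ \text{ on }3Q\ \text{ for }Q\in\mathcal D_j . \tag{5.6}$$

*Step 2: $q>2$.* Put

$$h=|D^2y|1_{B_{1/2}},\qquad a_Q=r_Q^{-\beta/2}\|h\|_{L^2(Q)},\qquad E=\|u\|_{L^q(B_1)}+\|\nabla y\|_{L^q(B_1)} .$$

The exponents $q/2$ and $N/\beta$ are conjugate. So (4.5) and (5.6) give

$$\sum_Qc_Q^\theta a_Q^2\le C\int Wh^2\le CE^2 .$$

Since the $c_Q$ are arbitrary, duality gives $\|a\|_{\ell^P}\le CE$ with $P=2/(1-\theta)$. By (5.5), $P<q^*$.

Next, $r_Q^{1-N}\int_Qh\le a_Qr_Q^{-N/q^*}$. Hence (5.1) and (5.2) give $\|I_1h\|_{q^*}\le CE$. The function $y+\Gamma*(1_{B_{1/2}}\Delta y)$ is harmonic in $B_{1/2}$, so

$$\|\nabla y\|_{L^{q^*}(B_{1/4})}\le C\big(\|u\|_{L^q(B_1)}+\|\nabla y\|_{L^q(B_1)}\big).$$

By covering, this holds for any two nested concentric balls. It also holds with any exponent in $(2,q]$ in place of $q$. Theorem 3.2 bounds $\nabla y$ locally in $L^{2^*}$, and each application lowers the reciprocal of the exponent by $1/N$. Finitely many applications give (5.3).

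*Step 3: $q<2$.* Assume first that $y\in W^{2,q}(B_1)$. For $\delta\in(0,1)$ put

$$t=\delta^{-N}\|\nabla y\|_1,\qquad\phi=|u|+\max\{|\nabla y|,t\},\qquad h=(\phi+|\nabla\phi|)1_{B_1}.$$

Then $\phi\le CI_1h$ in $B_1$. The set $\{|\nabla y|>t\}$ has measure at most $\delta^N$. By Hölder's inequality and interpolation,

$$\|h\|_{q_*}\le C\|u\|_{W^{1,q_*}}+C\delta\|y\|_{W^{2,q}}+C_\delta\|y\|_1 . \tag{5.7}$$

We may assume $h\not\equiv0$. Put $a_Q=r_Q^{1-N+N/q}\int_Qh$ and $P=2/(1+\theta)$. By (5.5), $P>q_*$. The dual form of (5.1), with $s$ conjugate to $q_*$, gives $\|a\|_{\ell^P}\le C\|h\|_{q_*}$.

Choose $c_Q=a_Q^P/\|a\|_{\ell^P}^P$, and let $h_j=\sum_{Q\in\mathcal D_j}a_Qr_Q^{-N/q}1_{3Q}$. By (5.2), $\phi\le C\sum h_j$. The Cauchy–Schwarz inequality and (5.6) give

$$\int_{B_1}\frac{\phi^2}W\le C\sum_j\int\frac{h_j^2}{W_j}\le C\sum_{a_Q\neq0}a_Q^2c_Q^{-\theta}=C\|a\|_{\ell^P}^2 .$$

Now use Hölder's inequality and (4.5) with the weight $1/W$:

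$$\|D^2y\|_{L^q(B_{1/2})}^2\le\|W\|_{N/\beta}\int_{B_{1/2}}\frac{|D^2y|^2}W\le C\|h\|_{q_*}^2 .$$

By (5.7), we obtain (3.4) with $\|u\|_{W^{1,q_*}}$ in place of $\|u\|_{L^q}$. Step 2 in the proof of Theorem 3.2 then applies without change and gives (5.4).

Finally, (1.4) follows from (5.3) and (5.4) by Sobolev's embedding. ∎

The counterexamples are truncations of the homogeneous singular solutions studied in [4].

**Theorem 5.2** *Let $N\ge3$, $1<q<\infty$ and $|1/q-1/2|\ge\sqrt{N-1}/N$. Then (1.3) does not hold with a constant independent of $f$, even among convex $f$. The same is true of (1.4) when $N/(N-1)<q<N$. Likewise, (4.8) fails for $2\sqrt{N-1}\le|b|<N$.*

**Proof:** Let $m=N/q$. The hypothesis says that $0<m(N-m)\le(N-2)^2/4$.

Fix a smooth, positive, nondecreasing function $\sigma$ on $[0,\infty)$. Choose it constant near $0$, with $\sigma(r)\ge r$ everywhere and $\sigma(r)=r$ for $r\ge1$. Put $\sigma_\epsilon(r)=\epsilon\sigma(r/\epsilon)$, and define

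$$y_\epsilon(r)=\int_r^1t\,\sigma_\epsilon(t)^{-m}dt,\qquad f_\epsilon(0)=N-m,\qquad f_\epsilon'(y_\epsilon(r))=\frac{m(N-m)}{\sigma_\epsilon(r)^2}.$$

Extend $f_\epsilon$ affinely outside the range of $y_\epsilon$. Then $f_\epsilon$ is $C^1$, increasing and convex. Hardy's inequality gives (1.2).

For $r\ge\epsilon$ we have $-\Delta y_\epsilon=(N-m)r^{-m}=f_\epsilon(y_\epsilon)$. Hence

$$u_\epsilon:=-\Delta y_\epsilon-f_\epsilon(y_\epsilon)=\epsilon^{-m}U(x/\epsilon)$$

for a fixed $U\in C_c^\infty(\mathbb R^N)$. As $\epsilon\to0$, the norms $\|y_\epsilon\|_1$, $\|u_\epsilon\|_q$ and $\|u_\epsilon\|_{W^{1,q_*}}$ stay bounded. The integral $\int_{B_{1/2}}|\Delta y_\epsilon|^q$ grows like $\log(1/\epsilon)$. So does $\int_{B_{1/2}}|\nabla y_\epsilon|^{q^*}$ when $q<N$.

For (4.8), take $m=(N-b)/2$. The right side stays bounded, and the left side grows like $\log(1/\epsilon)$. ∎

## 6 MINIMAL SOLUTIONS AND OPTIMAL CONTROLS

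Let $\Omega$ be a bounded smooth domain with Dirichlet Green operator $\mathcal G$. Assume $(H_f)$ and $f(0)\ge0$. We call a control $0\le u\in L^1(\Omega)$ *feasible* if

$$y=\mathcal G\big(f(y)+u\big)$$

has a solution $0\le y\in L^1(\Omega)$. Monotone iteration from $0$ then gives the minimal solution $y(u)$, which may be unbounded.

**Theorem 6.1** *For every feasible $u$, the estimates of Theorem 3.2, Corollary 4.1 and Theorem 5.1 hold for $y(u)$, in their respective ranges of $N$ and $q$, on every ball in $\Omega$ after scaling. If $f(t)/t\to\infty$ as $t\to\infty$, then also $\|y(u)\|_{L^1(\Omega)}\le C(f,\Omega)$.*

**Proof:** Assume $y(u)\not\equiv0$. Let $T_n(t)=t$ for $t\le n$, and $T_n(t)=n+1-e^{n-t}$ for $t>n$. Let $y_n$ be the minimal solution for $f_n=f\circ T_n$ and $u_n=\min\{u,n\}$. Then $y_n\in C^1(\overline\Omega)$ is positive, and $y_n\le y_{n+1}\le y(u)$. By monotone convergence and minimality, $y_n\uparrow y(u)$.

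Suppose that $-\Delta-f_n'(y_n)$ had a negative first eigenvalue, with eigenfunction $\varphi>0$. For small $\epsilon>0$, the function $y_n-\epsilon\varphi$ would be a supersolution, and it would be nonnegative by Hopf's lemma. This contradicts minimality. Hence $(y_n,u_n)$ is a stable pair.

The estimates pass to the limit by lower semicontinuity. By Fatou's lemma, $y(u)$ also satisfies (1.2).

For the last assertion, let $(\mu_1,\varphi_1)$ be the first Dirichlet eigenpair of $-\Delta$. Then

$$\mu_1\int y\varphi_1=\int(f(y)+u)\varphi_1\ge2\mu_1\int y\varphi_1-C .$$

This bounds $\int(f(y)+u)\varphi_1$. Since $\mathcal G1\le C\varphi_1$, it also bounds $\|y\|_1=\int(f(y)+u)\,\mathcal G1$. ∎

**Theorem 6.2** *Suppose in addition that $\Omega$ is uniformly convex, that $f$ is strictly convex on $[0,\infty)$, and that $f(t)/t\to\infty$. Fix a compact set $K\subset\Omega$, and let $\mathcal U$ be the set of feasible controls in $L^2(\Omega)$ that vanish outside $K$. Then, for every $N\ge3$,*

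$$\|y(u)\|_{H^2(\Omega)}\le C(f,\Omega,K)\,\big(1+\|u\|_2\big)\qquad\text{for all }u\in\mathcal U. \tag{6.1}$$

*If $u_n\in\mathcal U$ and $u_n\rightharpoonup u$ in $L^2$, then $u\in\mathcal U$ and $y(u_n)\to y(u)$ in $H_0^1(\Omega)$.*

**Proof:** On a uniformly convex domain, the moving plane argument of [9] bounds a positive Dirichlet solution near $\partial\Omega$ by a constant times its $L^1$ norm, independently of the nonlinearity. It uses the equation only in thin boundary caps and their reflections, and these can be chosen disjoint from $K$.

Applied to the approximations in Theorem 6.1, this argument bounds $y(u)$ and $f(y(u))$ in a fixed neighborhood of $\partial\Omega$. Theorem 6.1 with $q=2$ bounds $f(y(u))$ in $L^2$ on the rest of $\Omega$. This proves (6.1).

Now let $u_n\rightharpoonup u$. Along a subsequence, $y(u_n)$ converges to some $\bar y$ weakly in $H^2$, strongly in $H_0^1$, and almost everywhere. Also $f(y(u_n))\rightharpoonup f(\bar y)$ in $L^2$. Hence $\bar y$ is a solution for the control $u$. It follows that $u\in\mathcal U$ and $\xi=\bar y-y(u)\ge0$.

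If $\bar y\equiv0$, then $\xi=0$. Otherwise $\bar y$ satisfies (1.2) by Fatou's lemma, so

$$\int f'(\bar y)\xi^2\le\int|\nabla\xi|^2=\int\big(f(\bar y)-f(y(u))\big)\xi .$$

Strict convexity forces $\xi=0$. The limit is thus independent of the subsequence. ∎

Under the hypotheses of Theorem 6.2, optimal controls therefore exist by the direct method. Let the cost $L(y,u)$ be weakly lower semicontinuous on $L^2\times L^2$. Restrict $u\in\mathcal U$ to a bounded closed convex subset of $L^2$, of any size, and $y(u)$ to a closed subset of $H_0^1$. If an admissible pair exists, then $L(y(u),u)$ attains its minimum.
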